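\documentclass[a4paper,oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[On the Limits of Superposition Coding]{On the Limits of Superposition Coding in Multi-rate Sequential Data Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several transmitters broadcast one infinite message over erasure channels, and each of finitely many receivers decodes it in order at its own rate. We determine all networks in which superposition coding is optimal for every choice of transmitter bandwidths. They are described by a condition on pairs and triples of receivers. In every other network, there are bandwidths and rate requirements for which superposition coding must give one receiver rate zero, while a linear code serves it almost as fast as the fastest receiver. We then find the exact achievable region for two receivers, with any number of transmitters and in fact over any discrete memoryless broadcast channel. This is a sequential counterpart of the K\"orner--Marton theorem on degraded message sets.
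\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose three servers hold a long video and broadcast $2$, $4$ and $8$ packets per second. Viewer 1 hears the first two servers, Viewer 2 hears the first and the third, and Viewer 3 hears all of them. Let $P$ consist of every third packet of the video, and $R$ of the other packets. The second server sends $P$, the third sends $R$, and the first sends the sums of the $j$-th packet of $P$ and the $j$-th packet of $R$, for $j=1,2,\dots$. The viewers can then play the video at $3$, $6$ and $12$ packets per second.

The usual alternative is a superposition code, in which each server divides its time among ordinary block codes running through the video at different speeds. As we will see, a superposition code which serves Viewers 2 and 3 at rates $6$ and $12$ cannot serve Viewer 1 at any positive rate. We ask which networks allow such a failure.

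This model, multi-rate sequential (MRS) data transmission, is due to Li \cite{li}. He proved that superposition codes are optimal for a single transmitter, and for the one-or-all network, in which a receiver hears either one transmitter or all of them. He also gave two networks in which they are not optimal, and found the achievable region of a three-transmitter network extending one of them. We obtain two results.
\begin{enumerate}
\item Superposition coding is optimal for all transmitter bandwidths if and only if the network is a \emph{sunflower network} (Theorems \ref{thm:opt} and \ref{thm:nonopt}). This holds for any finite numbers of transmitters and receivers and any erasure probabilities. For on-off networks, the condition forbids four patterns of connections (Corollary \ref{cor:onoff}).
\item For two receivers, the achievable region has a single-letter description on every discrete memoryless broadcast channel (Theorem \ref{thm:two}), and a closed form on erasure networks (Corollary \ref{cor:two}). In particular, the rates in the first counterexample of \cite{li} cannot be improved.
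\end{enumerate}

The closest work besides \cite{li} concerns block codes. Superposition is optimal in priority encoding transmission \cite{pet} and in symmetrical multilevel diversity coding \cite{yz}, but not in the asymmetric problem \cite{mtd}. Li, Weber and Walsh \cite{lww} looked for forbidden substructures for superposition in multilevel diversity coding by computing the regions of small instances. The block version of the two-receiver problem was solved by K\"orner and Marton \cite{km}. Finite messages with different decoding times are studied in \cite{sf,le}. To our knowledge, neither a classification of networks nor the general two-receiver region was known in the sequential model.

\section{Formulation}\label{sec:form}

The message bits $M_1,M_2,\dots$ are independent and uniform. A random variable $Q$, independent of the message and the channels, is known to everyone. At time $t$, Transmitter $k\in\{1,\dots,d\}$ sends a bit $X_{k,t}$, which may be any function of $Q$ and the whole message. Logarithms are binary, and $h$ is the binary entropy function.

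\begin{defn}[network]
A \emph{network} is a matrix $C=(c_{ik})\in[0,1]^{n\times d}$. Receiver $i$ obtains $X_{k,t}$ with probability $c_{ik}$ and an erasure otherwise, independently over $k$ and $t$. For \emph{bandwidths} $\bw\in[0,1]^d$, the network $C_{\bw}$ has entries $c_{ik}w_k$.
\end{defn}

We write $\bc_i$ for the $i$-th row, $\Sigma(\bc_i)$ for its sum, and $S_i=\{k:c_{ik}>0\}$. Rows are compared coordinatewise. When all entries of $C$ are $0$ or $1$, the networks $C_{\bw}$ are the on-off multicast networks of \cite[Section 7]{li}.

\begin{defn}[achievable rates]\label{def:ach}
A vector $\br\in[0,\infty)^n$ is \emph{$\epsilon$-admissible} by a code if the following holds for all sufficiently large $N$. For every $i$ and every $m\le N(r_i-\epsilon)$, Receiver $i$ can estimate $M_m$ from $Q$ and its observations up to time $N$ with error probability at most $\epsilon$. The vector is \emph{achievable} if for each $\epsilon>0$ it is $\epsilon$-admissible by some code.
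\end{defn}

\begin{defn}[superposition region]
The \emph{superposition region} consists of the vectors $\br$ for which there are bounded, nonincreasing, left continuous functions $g_k:[0,\infty)\to[0,\infty)$, each of integral $1$, such that
\begin{equation}\label{eq:sup}
\sum_k c_{ik}\,g_k(r_i)\ge1\qquad\text{whenever }r_i>0.
\end{equation}
\end{defn}

By \cite[Theorem 12]{li}, these are exactly the vectors achievable by superposition MRS codes. We say that superposition coding is \emph{optimal} if every achievable vector lies in this region. The following finite description will be convenient.

\begin{lem}\label{lem:lp}
Let $0<r_1\le\dots\le r_n$. Then $\br$ lies in the superposition region if and only if there are probability vectors $(\pi_{k1},\dots,\pi_{kn})$, $k=1,\dots,d$, with
\begin{equation}\label{eq:lp}
\sum_k c_{ik}\sum_{j\ge i}\frac{\pi_{kj}}{r_j}\ge1\qquad\text{for all }i.
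\end{equation}
In that case, for all $y_1,\dots,y_n\ge0$,
\begin{equation}\label{eq:price}
\sum_i y_i\le\sum_k\max_j\Phi_j(c_{1k},\dots,c_{nk}),
\qquad\text{where }\ \Phi_j(\bu)=\frac1{r_j}\sum_{i\le j}y_iu_i.
\end{equation}
\end{lem}

\begin{proof}
Given $\pi$, take $g_k(\alpha)=\sum_{j:\,r_j\ge\alpha}\pi_{kj}/r_j$. Given $g$, take $\pi_{kj}=r_j(g_k(r_j)-g_k(r_{j+1}))$, with $g_k(r_{n+1})$ read as $0$. Then \eqref{eq:lp} holds and, with $r_0=0$,
\[
\sum_j\pi_{kj}=\sum_j(r_j-r_{j-1})g_k(r_j)\le1.
\]
Increase $\pi_{k1}$ to make this sum equal to $1$. Finally, multiplying \eqref{eq:lp} by $y_i$ and summing over $i$ gives \eqref{eq:price}.
\end{proof}

\section{Superposition Coding for Sunflower Networks}\label{sec:opt}

\begin{defn}[sunflower network]
A network is a \emph{sunflower network} if the following conditions hold for every $i$.
\begin{enumerate}
\item[(S1)] If $\bc_j\not\le\bc_i$, then $c_{jk}\ge c_{ik}$ for all $k\in S_i\cap S_j$.
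\item[(S2)] The nonempty sets of the form $S_i\cap S_j$ with $\bc_j\not\le\bc_i$ are all equal.
\end{enumerate}
\end{defn}

\begin{example}\label{ex:sun}
Both conditions hold if any two receivers which share a transmitter have comparable rows. This covers a single transmitter, the one-or-all network, all degraded networks $\bc_1\le\dots\le\bc_n$, and all on-off networks whose sets $S_i$ are pairwise nested or disjoint. The conditions also hold if the rows agree on a common kernel of transmitters and have pairwise disjoint supports outside it, which explains the name.
\end{example}

\begin{thm}\label{thm:opt}
If $C$ is a sunflower network, then superposition coding is optimal in $C_{\bw}$ for every $\bw$.
\end{thm}

The idea is easiest to see for a linear code. A receiver can use its earlier observations to make the largest message index in a new symbol as small as possible. A stronger receiver reaches a smaller index, although it needs larger ones. We assign the symbol to the fastest receiver for which this index is not yet overdue, and the frequencies of the assignments become the $\pi_{kj}$. For a general code, the index is replaced by a quantile of a conditional entropy.

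\begin{proof}
Conditions (S1) and (S2) survive the deletion of rows and the multiplication of columns by nonnegative numbers. It therefore suffices to treat a vector $\br$ which is achievable in $C$.

Delete the receivers of rate zero. Then, as long as there are $i\ne j$ with $\bc_i\le\bc_j$ and $r_i\ge r_j$, delete Receiver $j$, whose condition \eqref{eq:sup} follows from that of Receiver $i$. After relabelling, we have
\[
0<r_1\le\dots\le r_n,\qquad \bc_j\not\le\bc_i\ \text{ for }i<j.
\]
Fix $0<\epsilon<\min(r_1,1)/2$ and a code by which $\br$ is $\epsilon$-admissible. Put $\rho_i=r_i-2\epsilon$.

Only the marginal channels matter, so we may couple the erasures. Let the $E_{k,t}$ be independent and uniform on $[0,1]$, and give Receiver $i$ the observations
\[
Y_{i,k,t}=\bigl(E_{k,t},\ X_{k,t}\mathbf 1\{E_{k,t}<c_{ik}\}\bigr).
\]
If $c_{ik}\le c_{jk}$, then $Y_{i,k,t}$ is a function of $Y_{j,k,t}$.

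\smallskip\noindent\emph{Step 1: ordering the observations.}
Let $A_i$ be the union of the sets $S_i\cap S_j$ over all rows $\bc_j$ incomparable with $\bc_i$, and let $B_i=S_i\setminus A_i$. For $k\in S_i$ and $m\ge0$, let $O_{i,k,t}(m)$ consist of
\begin{itemize}
\item the variable $Q$;
\item all $Y_{i,k',t'}$ such that $(t',k')$ precedes $(t,k)$ lexicographically and $k'$ lies in the same one of the sets $A_i,B_i$ as $k$;
\item if $k\in B_i$, also all $Y_{i,k',t'}$ with $k'\in A_i$ and $t'\le m/\rho_i$.
\end{itemize}
Define
\[
f_{i,k,t}(m)=H\bigl(X_{k,t}\mid M_1^m,O_{i,k,t}(m)\bigr)\in[0,1].
\]
This is nonincreasing in $m$. We claim that
\begin{equation}\label{eq:mono}
f_{j,k,t}(m)\le f_{i,k,t}(m)\qquad\text{if }i<j\text{ and }k\in S_i\cap S_j.
\end{equation}

If $\bc_i$ and $\bc_j$ are incomparable, then (S2) gives $A_i=A_j=S_i\cap S_j$. By (S1), applied in both directions, the two rows agree on this set. So \eqref{eq:mono} is an equality.

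Otherwise $\bc_i\le\bc_j$, and the common set in (S2) for Receiver $i$ is $S_i$ itself. Thus, whenever $\bc_l\not\le\bc_i$ and $S_l$ meets $S_i$, we have $S_l\supseteq S_i$, and then $\bc_l\ge\bc_i$ by (S1). It follows that $A_i=\emptyset$. If $S_i$ meets $A_j$, then it meets some $S_l$ with $\bc_l$ incomparable with $\bc_j$. Such a row satisfies $\bc_l\not\le\bc_i$, so $S_i\subseteq S_l\cap S_j\subseteq A_j$. Hence $S_i$ lies entirely in $A_j$ or entirely in $B_j$. In either case $O_{i,k,t}(m)$ is a function of $O_{j,k,t}(m)$, which proves \eqref{eq:mono}.

\smallskip\noindent\emph{Step 2: the decoding requirement.}
There is an $m_0\ge1$ such that, for all $i$ and $m\ge m_0$, Receiver $i$ decodes $M_m$ at time $\lfloor m/\rho_i\rfloor$ with error probability at most $\epsilon$. Apply Fano's inequality and the chain rule, listing first its observations from $A_i$ and then those from $B_i$, each in lexicographic order. Since $E_{k,t}$ is independent of the message, $Q$ and the other erasure variables, we obtain
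\begin{align}
1-h(\epsilon)&\le\sum_{k\in S_i}c_{ik}\sum_{t\le m/\rho_i}I\bigl(M_m;X_{k,t}\mid M_1^{m-1},O_{i,k,t}(m)\bigr)\notag\\
&\le\sum_{k\in S_i}c_{ik}\sum_{t\le m/\rho_i}\bigl(f_{i,k,t}(m-1)-f_{i,k,t}(m)\bigr).\label{eq:fano}
\end{align}
The second line holds because $O_{i,k,t}(m)$ includes $O_{i,k,t}(m-1)$.

\smallskip\noindent\emph{Step 3: assigning symbols to receivers.}
Let $\Theta$ be uniform on $(0,1)$, and set
\[
L_{i,k,t}=\min\{m\ge0:f_{i,k,t}(m)\le\Theta\},
\]
with $\min\emptyset=\infty$. The difference in \eqref{eq:fano} equals $\PP\{L_{i,k,t}=m\}$. Let $J_{k,t}$ be the largest $j$ with $k\in S_j$ and $L_{j,k,t}\ge\rho_jt$, or $1$ if there is none. If $k\in S_i$ and $L_{i,k,t}\ge\rho_it$, then $j=J_{k,t}$ satisfies $j\ge i$, and \eqref{eq:mono} gives
\[
L_{i,k,t}\ge L_{j,k,t}\ge\rho_jt.
\]
Multiply \eqref{eq:fano} by $m^{-\gamma}$, where $\gamma>1$, and sum over $m\ge m_0$. This yields
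\begin{align*}
(1-h(\epsilon))\sum_{m\ge m_0}m^{-\gamma}
&\le\sum_{k\in S_i}c_{ik}\sum_{t\ge1}\EE\bigl[L_{i,k,t}^{-\gamma}\,;\ \rho_it\le L_{i,k,t}<\infty\bigr]\\
&\le\sum_kc_{ik}\sum_{j\ge i}\rho_j^{-\gamma}\sum_{t\ge1}t^{-\gamma}\,\PP\{J_{k,t}=j\}.
\end{align*}
Divide by $\zeta(\gamma)=\sum_{t\ge1}t^{-\gamma}$. For each $k$, the numbers
\[
\pi_{kj}=\zeta(\gamma)^{-1}\sum_{t\ge1}t^{-\gamma}\,\PP\{J_{k,t}=j\}
\]
form a probability vector, which does not depend on $i$. They satisfy
\[
\sum_kc_{ik}\sum_{j\ge i}\frac{\pi_{kj}}{\rho_j^{\gamma}}\ge(1-h(\epsilon))\Bigl(1-\frac{m_0}{\zeta(\gamma)}\Bigr)\qquad\text{for all }i.
\]
Let $\gamma\downarrow1$ and then $\epsilon\downarrow0$, each time along a subsequence on which $\pi$ converges. The limit satisfies \eqref{eq:lp}.
\end{proof}

\section{Non-optimality in All Other Networks}\label{sec:nonopt}

Our codes use two sub-blocks which advance at different speeds, an idea taken from \cite[Theorem 21]{li}. We let the blocks grow, so that errors in decoded side information do not accumulate.

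\subsection{Slotted codes}

Fix $\lambda\in(0,1)$ and $p,q\ge0$. For positive integers $D,\ell$ and $\delta\in(0,1)$, divide time into slots $s=0,1,\dots$ of lengths $\ell_s=\lceil\ell\lambda^{-s/D}\rceil$. Thus slot $s-D$ is about $\lambda$ times as long as slot $s$. Cut the message into consecutive sub-blocks $P_0,R_0,P_1,R_1,\dots$, where $P_s$ has $\lfloor(1-\delta)p\ell_s\rfloor$ bits and $R_s$ has $\lfloor(1-\delta)q\ell_s\rfloor$ bits. Sub-blocks with a negative index are empty. Each receiver performs one decoding step at the end of each slot.

\begin{lem}\label{lem:slot}
Let $j_1,\dots,j_n$ be nonnegative integers. Suppose that for all $D,\delta$ and all large $\ell$ there is a code with the following properties.
\begin{enumerate}
\item After step $s$, Receiver $i$ has estimated all sub-blocks of index at most $s-j_iD$.
\item When run with the true values in place of earlier estimates, step $s$ fails with probability $O(1/\ell_s)$, uniformly in $s$ and $\ell$.
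\end{enumerate}
Then the rates $r_i=\lambda^{j_i}(p+q)$ are achievable.
\end{lem}

\begin{proof}
By considering the first failure, the probability that any step ever fails is $O(\sum_s1/\ell_s)=O(1/\ell)$. The number of bits in the sub-blocks of index at most $s-j_iD$, divided by the time at which slot $s+1$ ends, tends to $(1-\delta)(p+q)\lambda^{j_i+1/D}$. Take $D$ large, $\delta$ small, and then $\ell$ large.
\end{proof}

In this section, every symbol is an independent, uniformly random binary linear projection of one or two sub-blocks, with coefficients supplied by $Q$. Suppose two sub-blocks have $n_1$ and $n_2$ bits, and a receiver holds $e_1$ projections of the first, $e_2$ of the second, and $e_3$ of the pair. A union bound over nonzero vectors shows that decoding fails with probability at most
\[
\frac{2^{n_1}-1}{2^{e_1+e_3}}+\frac{2^{n_2}-1}{2^{e_2+e_3}}+\frac{(2^{n_1}-1)(2^{n_2}-1)}{2^{e_1+e_2+e_3}}.
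\]
From now on we state sizes and expected numbers of projections in units of $\ell_s$, ignoring rounding and the factor $1-\delta$. By this bound and Chebyshev's inequality, the slack $\delta$ gives failure probability $O(1/\ell_s)$ whenever
\begin{equation}\label{eq:count}
e_1\le n_1,\qquad e_2\le n_2,\qquad e_1+e_2+e_3=n_1+n_2.
\end{equation}
A single sub-block is the case $n_2=0$. The conclusion also holds in the initial slots where the second sub-block is empty, since only the first term of the bound then remains.

\subsection{The construction}

\begin{thm}\label{thm:nonopt}
Suppose $C$ is not a sunflower network, and let $\lambda\in(0,1)$. There are bandwidths $\bw$ with at most four nonzero entries, a vector $\br$ with at most three nonzero entries, and a receiver $i$ such that:
\begin{enumerate}
\item $\br$ is achievable in $C_{\bw}$ by linear codes, and $r_i\ge\lambda^2\max_jr_j>0$;
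\item no vector $\br'$ in the superposition region of $C_{\bw}$ has $r'_i>0$ and $r'_j=r_j$ for all $j\ne i$.
\end{enumerate}
\end{thm}

\begin{proof}
We will select two or three receivers, number them from $1$, and take $i=1$. The other receivers get rate zero, and columns of $C$ are restricted to the selected rows.

Call a nonnegative multiple of a column a \emph{virtual transmitter}. Any finite list of virtual transmitters can be realized up to a common factor $\omega>0$. Indeed, if column $k$ is used with multipliers $t_1,t_2,\dots$, put $w_k=\omega\sum_lt_l$, and use $Q$ to assign its symbols to these virtual transmitters independently, with probabilities proportional to the $t_l$. Unused columns get $w_k=0$, and $\omega$ is chosen so that all $w_k\le1$. We multiply all rates and sub-block sizes by $\omega$ and suppress this factor. The right side of \eqref{eq:price} can then be computed as a sum over the virtual transmitters.

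\smallskip\noindent\emph{Case 1: (S1) fails.}
There are Receivers 1 and 2 with $\bc_2\not\le\bc_1$ and $0<c_{2k}<c_{1k}$ for some $k$. Hence two columns are positive multiples of $(\kappa,1)$ and $(v,1)$, where $0\le v<1<\kappa$. Choose $p,q>0$ with
\[
p+q=1,\qquad(\kappa-1)p=\lambda(1-v)q.
\]
In slot $s$, the virtual transmitter $p(\kappa,1)$ sends projections of $(P_s,R_{s-D})$, and $q(v,1)$ sends projections of $R_s$.

Receiver 2 knows $R_{s-D}$, so it decodes $P_s$ and $R_s$ in step $s$. Receiver 1 decodes $(P_s,R_{s-D})$, with the help of the projections of $R_{s-D}$ stored in slot $s-D$. Here \eqref{eq:count} holds with
\[
(n_1,n_2)=(p,\lambda q),\qquad(e_1,e_2,e_3)=(0,\ v\lambda q,\ \kappa p).
\]
By Lemma \ref{lem:slot}, the pair $(\lambda,1)$ is achievable.

Suppose $(\rho,1)$ lies in the superposition region, where we may assume $0<\rho<1$. Apply \eqref{eq:price} with $y=(\eta,1)$. For small $\eta>0$, both maxima are attained at $j=2$, and we get $1\le\kappa p+vq$. This is a contradiction, because $\kappa p+vq=1-(1-\lambda)(1-v)q<1$.

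\smallskip\noindent\emph{Case 2: (S1) holds for all receivers, and (S2) fails.}
There are Receivers 1, 2, 3 such that $\bc_2,\bc_3\not\le\bc_1$ and the sets $S_1\cap S_2$, $S_1\cap S_3$ are nonempty and different. Exchanging Receivers 2 and 3 if necessary, choose
\[
a\in S_1\cap S_2,\qquad b\in(S_1\cap S_3)\setminus S_2.
\]
Transmitter $b$ shows that $\bc_1,\bc_3\not\le\bc_2$. Choose $x$ with $c_{2x}>c_{1x}$. Among the transmitters $k$ with $c_{3k}>c_{1k}$, let $z$ minimize $(c_{2k}/c_{3k},\,c_{1k}/c_{3k})$ lexicographically. It may coincide with $a$, $b$ or $x$.

Condition (S1) gives $c_{1a}=c_{2a}$, $c_{1b}\le c_{3b}$, $c_{1x}=0$ and $c_{2z}\le c_{3z}$. The four columns are therefore positive multiples of nonnegative vectors
\[
\mathbf a=(1,1,\alpha),\quad\mathbf b=(\theta,0,1),\quad\mathbf x=(0,1,\xi),\quad\mathbf z=(v_1,v_2,1),
\]
where $0<\theta\le1$, $v_1<1$ and $v_2\le1$. Choose $p,q>0$ with
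\[
p+q=1,\qquad\theta p=\lambda(1-v_1)q,
\]
and use the following code.
\[
\begin{array}{c|c}
\text{virtual transmitter}&\text{encodes in slot }s\\\hline
p\,\mathbf b&P_s\\
q\,\mathbf z&R_s\\
\lambda(1-v_2)q\,\mathbf x&R_{s-D}\\
\lambda p\,\mathbf a&(P_{s-D},R_{s-2D})
\end{array}
\]

In step $s$, Receiver 3 decodes $P_s$ from $\mathbf b$ and $R_s$ from $\mathbf z$. Receiver 2 has $\lambda v_2q$ projections of $R_{s-D}$ from $\mathbf z$ and $\lambda(1-v_2)q$ from $\mathbf x$, so it decodes $R_{s-D}$. As it knows $R_{s-2D}$, it also decodes $P_{s-D}$ from $\mathbf a$. Receiver 1 decodes $(P_{s-D},R_{s-2D})$, using $\mathbf b$ in slot $s-D$, $\mathbf z$ in slot $s-2D$ and $\mathbf a$ in slot $s$. Here \eqref{eq:count} holds with
\[
(n_1,n_2)=(\lambda p,\lambda^2q),\qquad(e_1,e_2,e_3)=(\theta\lambda p,\ v_1\lambda^2q,\ \lambda p).
\]
By Lemma \ref{lem:slot}, the vector $(\lambda^2,\lambda,1)$ is achievable.

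Suppose $(\rho,\lambda,1)$ lies in the superposition region, where we may assume $0<\rho<\lambda$. With division by zero read as $\infty$, set
\[
\sigma=\min\Bigl\{1+\eta,\ \frac{1+\eta}{\alpha},\ \frac1\xi\Bigr\},\qquad
y=\bigl(\eta,\ 1,\ (\lambda^{-1}-1)\sigma\bigr).
\]
For all small $\eta>0$, we have $\eta v_1+v_2\le\sigma$. Indeed, $\eta v_1+v_2\le1+\eta$, which also handles the second term of the minimum when $\alpha\le1$. If $\alpha>1$, then $a$ was a candidate for $z$, and if $\xi>0$, then so was $x$. In these cases the required bounds follow from the lexicographic minimality of $z$.

For any vector $\bu$,
\[
\Phi_3(\bu)-\Phi_2(\bu)=(\lambda^{-1}-1)(\sigma u_3-\eta u_1-u_2).
\]
Note that $\sigma$ stays bounded away from zero as $\eta\to0$. So, for small $\eta$, this difference is nonpositive for $\mathbf a,\mathbf x$ and nonnegative for $\mathbf b,\mathbf z$. Moreover, for each of the four vectors, $\Phi_1$ tends to zero while $\Phi_3$ stays bounded away from zero. The maximum in \eqref{eq:price} is thus $\Phi_2$ for $\mathbf a,\mathbf x$ and $\Phi_3$ for $\mathbf b,\mathbf z$, and we obtain
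\begin{align*}
\eta+1+y_3&\le p(\eta\theta+y_3)+q(\eta v_1+v_2+y_3)+(1-v_2)q+p(\eta+1)\\
&=\eta\bigl(1-(1-\lambda)(1-v_1)q\bigr)+1+y_3.
\end{align*}
This is a contradiction.
\end{proof}

\section{On-Off Multicast Networks}\label{sec:onoff}

For on-off networks, the classification can be read from a short list.

\begin{cor}\label{cor:onoff}
Let $C\in\{0,1\}^{n\times d}$. Superposition coding is optimal in $C_{\bw}$ for every $\bw$ if and only if no choice of rows and columns of $C$, in any order, forms one of the matrices
\[
\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},\quad
\begin{pmatrix}1&1&0\\1&0&1\\1&1&1\end{pmatrix},\quad
\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\end{pmatrix},\quad
\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&1&0&1\end{pmatrix}.
\]
\end{cor}

\begin{proof}
Condition (S1) is automatic, so by Theorems \ref{thm:opt} and \ref{thm:nonopt} we only need to examine (S2). Each matrix forces (S2) to fail for the receiver in its first row.

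Conversely, suppose (S2) fails. Choose Receivers 1, 2, 3 and transmitters $a,b$ as in Case 2 above. If there is an $x\in(S_2\cap S_3)\setminus S_1$, then the columns $a,b,x$ form one of the first two matrices. Otherwise, take $x\in S_2\setminus S_1$ and $x'\in S_3\setminus S_1$. The columns $a,b,x,x'$ form one of the last two.
\end{proof}

\begin{rem*}
The first matrix is the network of \cite[Example 17]{li}. The second is the network of Section \ref{sec:intro}. For that network, Case 2 with $\lambda=1/2$ gives $\mathbf z=\mathbf x$ and $p=1/3$. Up to a common factor, the bandwidths are $(2,4,8)$ and the rates are $(3,6,12)$, which proves the claim made there.
\end{rem*}

\section{The Two Receiver Setting}\label{sec:two}

Case 1 shows that two receivers can already defeat superposition coding. We now determine what the best code achieves for them. Consider any memoryless broadcast channel with finite alphabets and input $X\in\mathcal X$. Receiver 1 observes $Z$, Receiver 2 observes $Y$, and Definition \ref{def:ach} is unchanged. We label the receivers so that $r_1\le r_2$. No ordering of the two channels is assumed.

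The following lemma is standard. Its first part is a form of the Csisz\'ar sum identity \cite{ck,ek}.

\begin{lem}\label{lem:ck}
Send $X_1^N$ through $N$ independent broadcast channels, which may be different, and let $G\to X_1^N\to(Y_1^N,Z_1^N)$ be a Markov chain. Put $U_t=(G,Y_1^{t-1},Z_{t+1}^N)$. Then $U_t\to X_t\to(Y_t,Z_t)$ is a Markov chain, and
\begin{align*}
I(X_1^N;Y_1^N|G)-I(X_1^N;Z_1^N|G)&=\sum_t\bigl(I(X_t;Y_t|U_t)-I(X_t;Z_t|U_t)\bigr),\\
I(X_1^N;Z_1^N|G)&\ge\sum_tI(X_t;Z_t|U_t).
\end{align*}
\end{lem}

\begin{proof}
The Markov property follows from the independence of the channels. The $t$-th summand in the first line equals $I(X_1^N;Y_1^t,Z_{t+1}^N|G)-I(X_1^N;Y_1^{t-1},Z_t^N|G)$, so the sum telescopes. For the second line, write the left side as $\sum_t\bigl(H(Z_t|G,Z_{t+1}^N)-H(Z_t|X_t)\bigr)$ and condition the first entropy further on $Y_1^{t-1}$.
\end{proof}

\subsection{General broadcast channels}

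\begin{thm}\label{thm:two}
Let $0<r_1\le r_2$ and $\lambda=r_1/r_2$. The pair $(r_1,r_2)$ is achievable if and only if there is a Markov chain $U\to X\to(Y,Z)$, with $U$ taking at most $|\mathcal X|+2$ values, such that
\begin{align}
r_2&\le I(X;Y),\label{eq:t1}\\
r_1&\le I(X;Z)-(1-\lambda)\,I(X;Z|U),\label{eq:t2}\\
r_2&\le I(X;Z)+(1-\lambda)\bigl(I(X;Y|U)-I(X;Z|U)\bigr).\label{eq:t3}
\end{align}
\end{thm}

For $\lambda=1$, this is the usual common message capacity $\max_{p(x)}\min\{I(X;Y),I(X;Z)\}$. It is attained by using one block code repeatedly, and the converse is Fano's inequality applied to each bit. We assume $\lambda<1$ below.

\begin{proof}[Proof of achievability]
Write $I_Y=I(X;Y|U)$ and $I_Z=I(X;Z|U)$. If $I_Y<I_Z$, then \eqref{eq:t3} gives $r_2\le I(X;Z)$, and all three conditions remain true with $U=X$. So we may assume $I_Y\ge I_Z$. Put $q=\min(r_2,I_Y)$ and $p=r_2-q$. Then
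\begin{equation}\label{eq:pq}
\begin{aligned}
q&\le I_Y,&\qquad p+q&\le I(X;Y),\\
p&\le I(U;Z),&p+\lambda q&\le I(U;Z)+\lambda I_Z.
\end{aligned}
\end{equation}
The first line is clear. If $q=r_2$, then $p=0$ and the last inequality is \eqref{eq:t2}. If $q=I_Y$, then the last inequality is \eqref{eq:t3}, and it implies $p\le I(U;Z)$.

We use a slotted code with the cloud centers and satellites of Cover \cite{cover}. The codebooks of different slots are independent and are included in $Q$. In slot $s$, draw an i.i.d.\ center of length $\ell_s$ from the law of $U$ for each value of $(P_s,R_{s-D})$. For each center and each value of $R_s$, draw a satellite symbol by symbol from the law of $X$ given $U$. Transmit the satellite selected by the message.

Both receivers use joint typicality decoding. Below, $\delta'>0$ can be made as small as we wish by tightening the typicality test, and the probability estimates are those of the joint typicality lemma \cite[Chapter 2]{ek}.

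In step $s$, Receiver 2 knows $R_{s-D}$ and looks for $(P_s,R_s)$. A candidate which is wrong only in $R_s$ passes the test with probability at most $2^{-\ell_s(I_Y-\delta')}$. A candidate which is wrong in $P_s$ passes with probability at most $2^{-\ell_s(I(X;Y)-\delta')}$.

In step $s$, Receiver 1 looks for $(P_s,R_{s-D})$. It tests the candidate center of slot $s$ against its output in that slot. If $s\ge D$, it already knows the center of slot $s-D$. It then also tests this center, together with the satellite selected by the candidate $R_{s-D}$, against its stored output from slot $s-D$. A candidate which is wrong only in $P_s$ passes with probability at most $2^{-\ell_s(I(U;Z)-\delta')}$. Since the two codebooks are independent, a candidate which is wrong in $R_{s-D}$ passes both tests with probability at most
\[
2^{-\ell_s(I(U;Z)-\delta')-\ell_{s-D}(I_Z-\delta')}.
\]

The true candidate fails a test with probability $O(1/\ell_s)$. Choose $\delta'$ small in terms of $\delta,p,q,\lambda$. By \eqref{eq:pq}, the union bound over each nonempty class of wrong candidates is exponentially small in $\ell_s$. Lemma \ref{lem:slot} now gives the rates $(\lambda r_2,r_2)$.
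\end{proof}

\begin{proof}[Proof of converse]
We apply Lemma \ref{lem:ck} only to the last fraction $1-\lambda$ of the elapsed time, and condition on what Receiver 2 observed before it. We then average on a logarithmic time scale, as in \cite[Section 6]{li}, so that one input distribution serves all three inequalities.

Fix $0<\epsilon<\min(r_1,1/2)$ and a code by which $(r_1,r_2)$ is $\epsilon$-admissible. Put $\beta=1-h(\epsilon)$, $\rho=r_2-\epsilon/\lambda$, and
\[
N_s=\lceil\lambda^{-s}\rceil,\qquad m_s=\lfloor\rho\lambda^{-s}\rfloor,\qquad\cT_s=\{N_{s-1}+1,\dots,N_s\}.
\]
For large $s$, at time $N_s$, Receiver 2 decodes the first $m_s$ bits and Receiver 1 decodes the first $m_{s-1}$ bits, each bit with error probability at most $\epsilon$. Define
\begin{gather*}
V_s=(Q,M_1^{m_s}),\qquad G_s=(V_{s-1},Y_1^{N_{s-1}}),\qquad\Delta_s=I(X_1^{N_s};Y_1^{N_s}|V_s),\\
F_s^Y=I(X_{\cT_s};Y_{\cT_s}|G_s),\qquad F_s^Z=I(X_{\cT_s};Z_{\cT_s}|G_s).
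\end{gather*}
We claim that, for large $s$,
\begin{align}
\beta m_s&\le\sum_{t\le N_s}I(X_t;Y_t),\label{eq:c1}\\
\beta m_{s-1}+F_s^Z&\le\sum_{t\le N_s}I(X_t;Z_t),\label{eq:c2}\\
\beta(m_s-m_{s-1})+\Delta_s-\Delta_{s-1}&\le F_s^Y.\label{eq:c3}
\end{align}

Inequality \eqref{eq:c1} follows from Fano's inequality and memorylessness. The right side of \eqref{eq:c2} is at least
\[
I(X_1^{N_s};Z_1^{N_s}|Q)=I(M_1^{m_{s-1}};Z_1^{N_s}|Q)+I(X_1^{N_s};Z_1^{N_s}|V_{s-1}).
\]
The first term is at least $\beta m_{s-1}$. The second is at least $I(X_{\cT_s};Z_{\cT_s}|V_{s-1})$, which is at least $F_s^Z$ because $G_s\to X_{\cT_s}\to Z_{\cT_s}$ is a Markov chain. For \eqref{eq:c3}, expand $I(X_1^{N_s};Y_1^{N_s}|V_{s-1})$ once along time and once along the message:
\[
\Delta_{s-1}+F_s^Y=I(M_{m_{s-1}+1}^{m_s};Y_1^{N_s}|V_{s-1})+\Delta_s\ge\beta(m_s-m_{s-1})+\Delta_s.
\]

For a sequence $a_s$, write $\langle a_s\rangle=T^{-1}\sum_{s=T+1}^{2T}\lambda^sa_s$. We will let $T\to\infty$. If $\lambda^sa_s$ is bounded, a shift of the index gives
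\begin{equation}\label{eq:shift}
\langle a_s-a_{s-1}\rangle=(1-\lambda)\langle a_s\rangle+o(1).
\end{equation}
As $0\le\Delta_s\le N_s\log|\mathcal X|$, it follows that $\langle\Delta_s-\Delta_{s-1}\rangle\ge-o(1)$.

Choose $s$ uniformly in $\{T+1,\dots,2T\}$ and then $\tau$ uniformly in $\cT_s$, independently of all other variables. For any bounded sequence of numbers $\phi_t$,
\begin{equation}\label{eq:avg}
\Bigl\langle\sum_{t\in\cT_s}\phi_t\Bigr\rangle=(1-\lambda)\EE\phi_\tau+o(1),\qquad
\Bigl\langle\sum_{t\le N_s}\phi_t\Bigr\rangle=\EE\phi_\tau+o(1).
\end{equation}
The first equation holds because $\lambda^s|\cT_s|\to1-\lambda$. The second follows from the first and \eqref{eq:shift}.

Apply Lemma \ref{lem:ck} on each $\cT_s$ with $G=G_s$ to obtain variables $U_t$. Put $U=(\tau,U_\tau)$ and $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$. Then $U\to X\to(Y,Z)$ is a Markov chain. With $I_Y=I(X;Y|U)$ and $I_Z=I(X;Z|U)$, the lemma and \eqref{eq:avg} give
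\[
\langle F_s^Z\rangle\ge(1-\lambda)I_Z-o(1),\qquad
\langle F_s^Y\rangle-\langle F_s^Z\rangle=(1-\lambda)(I_Y-I_Z)+o(1).
\]
Now average \eqref{eq:c1}--\eqref{eq:c3}, using the concavity of mutual information in the input distribution. Up to $o(1)$ terms,
\[
\beta\rho\le I(X;Y),\qquad\lambda\beta\rho+\langle F_s^Z\rangle\le I(X;Z),\qquad(1-\lambda)\beta\rho\le\langle F_s^Y\rangle.
\]
The first inequality, the second, and the sum of the second and third give \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} respectively, for the pair $(\lambda\beta\rho,\beta\rho)$ and up to $o(1)$ terms.

Finally, the law of $X$ and the numbers $I_Y,I_Z$ form the mean of a continuous function of the conditional law of $X$ given $U$. This function takes values in an affine space of dimension $|\mathcal X|+1$. By Carath\'eodory's theorem, the mean can be preserved with a variable $U$ taking at most $|\mathcal X|+2$ values. The set of such laws of $(U,X)$ is compact. Letting $T\to\infty$ and then $\epsilon\to0$ along subsequences completes the proof.
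\end{proof}

\begin{rem*}
Replacing the factor $1-\lambda$ by $1$ in \eqref{eq:t2} and \eqref{eq:t3} gives the K\"orner--Marton region \cite{km} for block codes with common rate $r_1$ and private rate $r_2-r_1$. Equivalently, sequential decoding restricts their auxiliary variable to one which reveals $X$ on an independent event of probability $r_1/r_2$.
\end{rem*}

\subsection{Erasure networks}

\begin{cor}\label{cor:two}
Consider a network with two receivers and any number of transmitters. A pair $0<r_1\le r_2$ is achievable if and only if $r_2\le\Sigma(\bc_2)$ and
\begin{equation}\label{eq:mu}
r_1+\mu(r_2-r_1)\le\Sigma(\bc_1)+\Bigl(1-\frac{r_1}{r_2}\Bigr)\sum_k\max(\mu c_{2k}-c_{1k},\,0)
\end{equation}
for all $\mu\in[0,1]$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:two} with $X=(X_1,\dots,X_d)$. We have $I(X;Z)\le\Sigma(\bc_1)$ and $I(X;Y)\le\Sigma(\bc_2)$, with equality for uniform $X$. Combining \eqref{eq:t2} and \eqref{eq:t3} with weights $1-\mu$ and $\mu$ gives
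\begin{equation}\label{eq:comb}
r_1+\mu(r_2-r_1)\le I(X;Z)+(1-\lambda)(\mu I_Y-I_Z).
\end{equation}
By Lemma \ref{lem:ck}, applied across the transmitters with $G=U$,
\[
\mu I_Y-I_Z=\mu(I_Y-I_Z)-(1-\mu)I_Z\le\sum_k(\mu c_{2k}-c_{1k})H(X_k|U_k).
\]
This proves necessity.

For sufficiency, take $X$ uniform, and form $U$ by erasing each $X_k$ independently with probability $u_k$. Then $I_Y=\bu\cdot\bc_2$ and $I_Z=\bu\cdot\bc_1$. The slack in \eqref{eq:comb} is affine in $\mu\in[0,1]$ and in $\bu\in[0,1]^d$ separately. By \eqref{eq:mu}, for each $\mu$ some $\bu$ makes it nonnegative. By the minimax theorem, one $\bu$ works for all $\mu$. The choices $\mu=0$ and $\mu=1$ give \eqref{eq:t2} and \eqref{eq:t3}, and the proof of achievability applies to any finite $U$.
\end{proof}

\begin{rem*}
By \eqref{eq:price} with $y=(r_1,\mu(r_2-r_1))$, a superposition code must satisfy \eqref{eq:mu} for every $\mu\ge0$. For a general code, the constraints with $\mu>1$ are replaced by the capacity bound $r_2\le\Sigma(\bc_2)$.
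\end{rem*}

\begin{example}
Let $\bc_1=(\frac34,0)$ and $\bc_2=(\frac12,\frac12)$. For these receivers, \cite[Example 13]{li} achieves the pair $(\frac12,1)$. By Corollary \ref{cor:two}, the achievable pairs with $0<r_1\le r_2$ are exactly those with
\[
r_1\le\tfrac34,\qquad r_2\le1,\qquad r_1\le\tfrac12\,r_2(5-4r_2).
\]
Hence neither rate in that example can be increased while the other is kept.
\end{example}

\section{Conclusion and Discussions}

The optimality of superposition coding extends from the cases in \cite{li} to all sunflower networks. If it is required for all bandwidths, it extends to no other finite network, and the obstruction always involves at most three receivers and four transmitters. With two receivers, two sub-blocks moving at two speeds attain the whole achievable region of every discrete memoryless broadcast channel.

The classification does not decide optimality at one prescribed bandwidth vector. For instance, superposition coding is optimal whenever all receivers have the same total capacity, whatever the connections. It would be interesting to describe the bandwidths for which it is optimal in a given network, and to extend Corollary \ref{cor:two} to three receivers.

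\end{document}
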